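# When Online Learning Is Dominated by Its Own Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a local minimum, online learning is described by a linear recursion with a symmetric drift matrix, and in the limit by an Ornstein Uhlenbeck process. We show that for any symmetric noise, the running maximum of such a process is stochastically smaller than a universal constant times the running maximum of its accumulated noise. No such bound holds path by path, and none holds for noise that only has mean zero.

## 1 Introduction

Dahl [1] shows that online learning with small steps, started at a local minimum, approaches an Ornstein Uhlenbeck (O-U) process. To keep the parameter state bounded, the proof of his Lemma 1 compares it with the *drift compensated* process, which is the sum of the noise terms. The idea is that the drift points inward, so the compensated process should be the larger of the two.

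Path by path this is not so, since the compensated process may return to zero while the state does not. The conclusions of [1] are unaffected, as they also follow from general diffusion approximation results [2]. But the step raises a question: is the comparison true *in distribution*?

We show that it is, after a change of radius by a universal factor. If $x_k$ is the linearized state and $S_k$ its accumulated noise, and the noise is symmetric, then

$$P\Big(\max_{k\le T}\|x_k\|\le Cr\Big)\ \ge\ P\Big(\max_{k\le T}\|S_k\|\le r\Big)\qquad\text{for all } T \text{ and } r.$$

The constant $C$ does not depend on the dimension, the Hessian, the (stable) step length or the noise distribution, and no moments are assumed. The same inequality holds for O-U processes driven by Brownian motion or any other symmetric Lévy process.

The closest earlier results are the maximal inequalities for stochastic convolutions, which go back to Kotelenez [3] and Hausenblas and Seidler [4]. Sharp forms are due to van Neerven and Veraar [5] and Cox and van Winden [6]. These bound moments and upper tails. They hold for all contractions, whereas our inequality fails even for orthogonal matrices. Tail comparisons for sums of random vectors, such as [7, 8], have a constant in front of the tail probability. They therefore say nothing when staying in the ball is a rare event, which is the difficult case here.

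In that regime, small ball asymptotics are known for scalar stable convolutions [9], and for diagonalizable Gaussian equations in the $L^2$ norm in time [10]. Mourtada [11] compares lower tails of Gaussian suprema over convex index sets. We know of no earlier comparison between an O-U process and its noise that is uniform in radius, horizon and dimension, even in the Gaussian case.

Our value of $C$ is enormous, and we do not try to reduce it. At a positive step length our results concern the linearized algorithm. The nonlinear algorithm is covered through its O-U limit.

## 2 Definitions

Online learning is the recursion $w_k=w_{k-1}-\alpha\nabla Err(I_k,w_{k-1})$, where the $I_k$ are independent, uniformly drawn training patterns. Let $0$ be a local minimum of the total error, with Hessian $H$. Linearizing the drift and evaluating the noise at $0$ gives

$$x_k=Ax_{k-1}+\xi_k,\qquad x_0=0,$$

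with $A=I-\alpha H$ and $\xi_k=-\alpha\nabla Err(I_k,0)$. More generally, we let $\xi_1,\xi_2,\dots$ be any iid vectors in $\mathbf R^n$. The noise is *symmetric* if $\xi_1$ and $-\xi_1$ have the same law. The drift compensated process is $S_k=\xi_1+\dots+\xi_k$. We write

$$x_T^*=\max_{k\le T}\|x_k\|,\qquad S_T^*=\max_{k\le T}\|S_k\|,\qquad p_T(r)=P(S_T^*\le r).$$

If $A=\mathrm{diag}(1-\lambda_i)$ with $0\le\lambda_i\le1$, summation by parts gives

$$x_{k,i}=S_{k,i}-\sum_{s=1}^k\lambda_i(1-\lambda_i)^{s-1}S_{k-s,i}.\tag{1}$$

The weights sum to at most one. Hence, for every input sequence,

$$\max_{k\le T}|x_{k,i}|\le2\max_{k\le T}|S_{k,i}|,\qquad \sum_{k\le T}\|x_k\|^2\le4\sum_{k\le T}\|S_k\|^2.\tag{2}$$

For a finite path $u$, let $\mathrm{diam}\,u$ be its diameter and $\mathrm{diam}_i\,u$ the diameter of its $i$th coordinate. Put $W(u)=(\sum_i(\mathrm{diam}_i\,u)^2)^{1/2}$, so that $\mathrm{diam}\,u\le W(u)$. The letter $c$ denotes absolute constants.

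Until Theorem 1 we assume that $A$ is diagonal as above, that the noise is symmetric with $\|\xi_1\|\le2$, and that $p_T(1)>0$. We define $h$ and $\sigma$ by

$$p_T(1)=e^{-Th},\qquad \sigma^2=E\|\xi_1\|^2.$$

## 3 Random walks in a ball

The first lemma is a form of Kolmogorov's converse inequality.

**LEMMA 1** *Let $\zeta_1,\dots,\zeta_L$ be independent with mean zero and $\|\zeta_k\|\le2\rho$, and let $V=\sum E\|\zeta_k\|^2$. The probability that all partial sums have norm at most $\rho$ is at most $2^{-\lfloor V/(36\rho^2)\rfloor}$.*

Proof:

We can form $\lfloor V/(36\rho^2)\rfloor$ disjoint groups of consecutive terms, each with total variance between $32\rho^2$ and $36\rho^2$. On the event in question, the partial sums within each group have norm at most $2\rho$.

Stop the sums of a group when their norm first exceeds $2\rho$. The stopped sum has norm at most $4\rho$, and its second moment is at least $32\rho^2$ times the probability that $2\rho$ is never exceeded. That probability is therefore at most $1/2$, and the groups are independent. ∎

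**LEMMA 2** *If $1\le L\le L'$, then $p_L(3r)\ge p_{L'}(r)^{L/L'}$. In particular, $p_L(3)\ge e^{-Lh}$ for $L\le T$.*

Proof:

Finner's inequality [12] states that $E\prod F_j\le\prod(EF_j^L)^{1/L}$, if the $F_j\ge0$ are functions of independent variables and each variable enters at most $L$ of them.

Place $\xi_1,\dots,\xi_{L'}$ on a circle. Let $F_j$ indicate that the $L$ terms starting at $j$ have all partial sums of norm at most $3r$. If $S_{L'}^*\le r$, then every $F_j$ equals one. ∎

**LEMMA 3** *For $0<\epsilon<1$ there is a $K\ge24$ with the following property. Put any finite list of vectors of norm at most 2 in uniformly random order, and let $u$ be the path of partial sums, starting at 0. Then*

$$P(\mathrm{diam}\,u\le6,\ W(u)>K)\le\epsilon\,P(\mathrm{diam}\,u\le K).$$

Proof:

We may assume that the total sum has norm at most 6. Let $V$ be the sum of the squared norms.

Give the terms independent random signs. Form a second ordering by listing first the plus terms and then the minus terms, keeping the order within each class. This ordering is also uniform. If its path has diameter at most 6, then in the first ordering both the plain and the signed partial sums have norm at most 12. Applying Lemma 1 to the signs, with $\rho=12$, gives

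$$P(\mathrm{diam}\,u\le6)\le2^{-\lfloor V/5184\rfloor}P(\mathrm{diam}\,u\le24).$$

This proves the claim when $V$ exceeds some $V_0(\epsilon)$.

For $V\le V_0$ we use Garsia's inequality [13]. It states that for real numbers $a_j$ in uniformly random order, the largest squared partial sum has mean at most $c(\sum a_j^2+(\sum a_j)^2)$. Summing over coordinates gives $EW(u)^2\le c(V_0+36)$. For large $K$ we then have $P(W(u)>K)\le\epsilon/2$ and $P(\mathrm{diam}\,u\le K)\ge1/2$. ∎

We now fix $\epsilon=e^{-4400}$, the corresponding $K$, and $R=\max(K,2000)$. Short horizons can be handled by standard methods.

**LEMMA 4** *If $T\sigma^2\le R^2$, then $P(x_T^*>12R)\le P(S_T^*>1)$.*

Proof:

By (2) and Doob's inequality, $E(x_T^*)^2\le16R^2$, so $P(x_T^*>12R)\le1/9$. It therefore suffices to show that $P(S_T^*>1)\le q$ implies $P(x_T^*>66)\le q$, for $0<q\le1/9$.

Restarting at first passage times, as in Hoffmann-Jørgensen [14], and using $\|A\|\le1$ and $\|\xi_k\|\le2$, we get

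$$P(x_T^*>m(s+2))\le P(x_T^*>s)^m,\qquad m=1,2,\dots\tag{3}$$

The case $A=I$ gives $P(S_T^*>3m)\le q^m$. Define $\kappa$ by $e^{3\kappa}=q^{-1/2}$. Then

$$Ee^{\kappa S_T^*}\le\sum_{m\ge0}q^mq^{-(m+1)/2}\le1/q.$$

Hence $Ee^{\kappa u\cdot\xi_1}\le q^{-1/T}$ whenever $\|u\|\le1$.

Let $u_k=Ax_{k-1}/\sqrt{1+\|Ax_{k-1}\|^2}$ and $M_k=\sum_{j\le k}u_j\cdot\xi_j$. Then $q^{k/T}e^{\kappa M_k}$ is a supermartingale, so $P(\max_{k\le T}M_k>12)\le q^{-1}e^{-12\kappa}=q$. By symmetry and Lemma 1, applied to random signs, we also have $P(\sum_{k\le T}\|\xi_k\|^2\ge36)\le2q$.

Concavity of the square root gives

$$\sqrt{1+\|x_k\|^2}\le\sqrt{1+\|x_{k-1}\|^2}+u_k\cdot\xi_k+\tfrac12\|\xi_k\|^2.$$

Thus $P(x_T^*>31)\le3q$, and (3) yields $P(x_T^*>66)\le9q^2\le q$. ∎

## 4 Transformation

In this section and in Lemma 7 we assume $T\sigma^2>R^2$, so that $T\ge10^6$. We will replace the walk conditioned to stay in the unit ball by a reversible process. This loses a factor in probability, which must be recovered later. The amount that can be recovered is measured by the number $b$ given by

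$$200\,b=\max_{0\le L\le T}\big(Lh+\log p_L(2R)\big).\tag{4}$$

Lemma 1 gives $h\ge\sigma^2/100$. For $L=\lfloor R^2/\sigma^2\rfloor$, Kolmogorov's inequality gives $p_L(2R)\ge3/4$. Hence $200b\ge(R^2-4)/100-1$, and so $b\ge100$. Put

$$\ell=\lceil T/b\rceil,\qquad N=\lceil 4T/(5\ell)\rceil,\qquad L_0=T-N\ell.$$

Since $\ell\le T/50$, we have

$$T/6\le L_0\le T/5,\qquad 40\le N\le b,\qquad N\ge 2b/5\ \text{ if }\ell>1.$$

For a starting point $Z_0$, let $U_k=Z_0+S_k$ and $Z_m=U_{m\ell}$. For $m\ge0$, the $m$th *block* is the path $\beta_m=(U_{m\ell},\dots,U_{(m+1)\ell})$. Let $\chi_m$ be the indicator of $\mathrm{diam}\,\beta_m\le6$.

**LEMMA 5** *There is a law $Q$ for $(Z_0,\xi_1,\xi_2,\dots)$ with the following properties.*

*(a) The blocks form a stationary sequence and have diameter at most 6, and $E_Q\|Z_0\|^2<\infty$. Given the path up to $Z_m$, the law of its continuation depends only on $Z_m$. The path $(U_0,\dots,U_{m\ell})$ has the same law as its reversal.*

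*(b) For $1\le m\le N$, the $Q$-law of $(\xi_1,\dots,\xi_{m\ell})$ has a density with respect to $P$ which is at most*

$$\exp\big(m\ell h+18b-b\|S_{m\ell}\|^2/8\big).$$

Proof:

Define $Gu(z)=E[\chi_0\,u(z+S_\ell)]$. By symmetry, $G$ is a self-adjoint contraction on $L^2(dz)$. We first find a test function for $G$, in the spirit of Donsker and Varadhan [15].

Let $\varphi$ be the $N(0,I/b)$ density, and for the moment let $Z_0\sim\varphi$ be independent of the noise. Consider the event

$$\mathcal A=\{S^*_{N\ell}\le3,\ \ Z_0\cdot S_{m\ell}\le3\text{ for all }m\le N\}.$$

The Gaussian tail bound and Lemma 2 give

$$P(\mathcal A)\ge(1-Ne^{-b/2})\,p_{N\ell}(3)\ge\tfrac12p_{N\ell}(3)\ge\tfrac12e^{-N\ell h}.$$

On $\mathcal A$ we have $\varphi(Z_0)\le e^{7.5b}\varphi(Z_m)$. Therefore the density $\rho_m$ of $Z_m$ given $\mathcal A$ satisfies

$$\rho_m\le e^{7.5b}\varphi\,p_{N\ell}(3)/P(\mathcal A)\le2e^{7.5b}\varphi.$$

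Define $\phi>0$ by $\phi^2=(\varphi+\rho_0+\dots+\rho_{N-1})/(N+1)$. Then $\|\phi\|_2=1$ and $\varphi/(N+1)\le\phi^2\le2e^{7.5b}\varphi$. In particular, $\phi(Z_N)\ge e^{-8b}\phi(Z_0)$ on $\mathcal A$.

The variable $Y=\prod_{m<N}\chi_m\phi(Z_{m+1})/G\phi(Z_m)$ has mean one. On $\mathcal A$, the inequality between arithmetic and geometric means gives

$$Y\ge e^{-8b}\Big(\frac1N\sum_{m<N}\frac{G\phi(Z_m)}{\phi(Z_m)}\Big)^{-N}.$$

Given $\mathcal A$, the average in parentheses has mean at most $(1+1/N)\langle\phi,G\phi\rangle$. By Jensen's inequality,

$$1\ge\tfrac12e^{-N\ell h-8b-1}\langle\phi,G\phi\rangle^{-N}.$$

With $\theta=e^{-\ell h-10b/N}$, we conclude that $\langle\phi,G\phi\rangle\ge e^{b/N}\theta\ge2\theta$.

Next we make this inequality pointwise. Let $\mathcal E(u)=\langle u,Gu\rangle-\theta\|u\|_2^2$. For $u\ge0$, put $u'=\min(u,Gu/\theta)$ and $d=u-u'$. Where $d>0$ we have $Gu-\theta u=-\theta d$, so

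$$\mathcal E(u')=\mathcal E(u)+\theta\|d\|_2^2+\langle d,Gd\rangle\ge\mathcal E(u).$$

Iterate $u\mapsto u'$ starting from $\phi$, and let $\psi$ be the decreasing limit. By dominated convergence,

$$G\psi\ge\theta\psi,\qquad 0\le\psi\le e^{4b}\sqrt\varphi,\qquad \Gamma:=\langle\psi,G\psi\rangle\ge\mathcal E(\phi)\ge\theta.$$

We let $Q$ be the corresponding Doob transform. That is, $Z_0$ has density $\psi\,G\psi/\Gamma$, and given the past, the increments of block $m$ have density $\chi_m\psi(Z_{m+1})/G\psi(Z_m)$ with respect to $P$. The density of the first $m$ blocks with respect to $dz\otimes P$ is then

$$\Gamma^{-1}\psi(Z_0)\psi(Z_m)\prod_{k=1}^{m-1}\frac{\psi(Z_k)}{G\psi(Z_k)}\prod_{k=0}^{m-1}\chi_k,$$

where $0/0=0$. Reversal of the path preserves this expression. It also preserves $dz\otimes P$, because the noise is symmetric. In particular $Z_0$ and $Z_1$ have the same law, and (a) follows.

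The density is at most $\theta^{-m}e^{8b}\sqrt{\varphi(Z_0)\varphi(Z_m)}$. Since $\int\sqrt{\varphi(z)\varphi(z+s)}\,dz=e^{-b\|s\|^2/8}$, integrating out $Z_0$ gives (b). ∎

We now split the position into a bounded part and a slowly moving part.

**LEMMA 6** *There are measurable maps $f,g$ with $f(z)+g(z)=z$ such that, with $Q$-probability at least $1/2$,*

$$W(\beta_0)\le R,\qquad\|f(Z_0)\|,\|f(Z_1)\|\le6R,\qquad\|g(Z_1)-g(Z_0)\|^2\le128R^2/N.\tag{5}$$

Proof:

Let $\mathcal C$ be the event that $\|S_{m\ell}\|\le R$ for all $m\le N$. If this first fails at $m$, then $S^*_{m\ell}\le R+6\le2R$. By Lemma 5(b) and (4),

$$Q(\mathcal C^c)\le N\exp(218b-bR^2/8)\le e^{-b}.$$

Consequently,

$$E_Q\|Z_m-Z_0\|^2\le R^2+36N^2e^{-b}\le2R^2\qquad(m\le N).\tag{6}$$

Call a block *rough* if $W>K$. If $\ell=1$, no block is rough. Otherwise, fix a set $\mathcal I$ of at least $N/8\ge b/20$ indices among the first $N$ blocks. Under $P$, condition on the unordered list of increments in each block. This determines whether $\mathcal C$ occurs, and leaves the orderings independent and uniform. By Lemma 3,

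$$P(\mathcal C,\ \chi_0=\dots=\chi_{N-1}=1,\ \text{all blocks in }\mathcal I\text{ are rough})\le\epsilon^{b/20}p_{N\ell}(R+K).$$

By Lemma 5(b) and (4), the $Q$-probability that $\mathcal C$ occurs with at least $N/8$ rough blocks is at most $2^Ne^{-220b}e^{218b}\le e^{-b}$. Stationarity now gives

$$Q(W(\beta_0)>K)\le1/8+2e^{-b}\le1/4.$$

The rest is a spectral argument like the one behind Ball's Markov type inequality [16]. The transition operator of $(Z_m)$ is self-adjoint on the vector valued $L^2$ space of the stationary law. Let $\nu$ be the spectral measure of the identity map $z\mapsto z$, so that

$$E_Q\|Z_m-Z_0\|^2=2\int_{[-1,1]}(1-t^m)\,\nu(dt).$$

Take the odd $m\in\{N-1,N\}$. Let $f$ and $g$ be the spectral projections of the identity map on $[-1,1-1/m]$ and $(1-1/m,1]$. On the first interval $1-t^m\ge1/2$, and on the second $1-t^m\ge m(1-t)/2$. So (6) gives

$$E_Q\|f(Z_0)\|^2\le2R^2,\qquad E_Q\|g(Z_1)-g(Z_0)\|^2\le8R^2/N.$$

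By the Markov inequality, (5) fails with probability at most $1/4+2/18+1/16<1/2$. ∎

## 5 Main result

We first give a lemma which supplies many noise sequences that keep the state bounded, even if pauses are inserted between their terms.

Call a finite sequence $(\xi_k)$ *steady* if

$$\Big\|\sum_{k\le m}A^{t_m-t_k}\xi_k\Big\|\le C_1$$

for every $m$ and all integers $t_1<\dots<t_m$ with $t_{k+1}-t_k\in\{1,2\}$.

**LEMMA 7** *For a suitable absolute constant $C_1$,*

$$P\big((\xi_1,\dots,\xi_{N\ell})\text{ is steady}\big)\ge e^{-N\ell h-27b}.$$

Proof:

Choose $J$ with $N\le2^J<2N$. Assign coordinate $i$ to *band* $j$, where $j$ is the least number in $\{0,\dots,J\}$ with $\lambda_i\ell\ge2^{-j}$, or $j=J$ if there is none. For a block $\beta$ with end points $z,z'$, put

$$d_i(\beta)=|f_i(z)|+|f_i(z')|+\mathrm{diam}_i\,\beta,\qquad a_j(\beta)=\sum_{i\text{ in band }j}d_i(\beta)^2.$$

Let $\Omega_0$ be the set of blocks satisfying (5). For these, $\sum_ja_j(\beta)\le D^2$ with $D=13R$.

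We now use repeated reflection, as in the chessboard estimates of [17]. Put $v_0=128R^2/N$ and $v_j=2(1+2^{-j})v_{j-1}$, so that $v_j\le3\cdot2^jv_0$. For $1\le j\le J$, let $\Omega_j$ be the set of paths of $2^j$ blocks such that:

1. both halves lie in $\Omega_{j-1}$;
2. the increment of $g$ between the end points has squared norm at most $v_j$;
3. the average of $a_j$ over the blocks lies in $[\mu_j,\mu_j+2^{-j}D^2]$.

The numbers $\mu_j\ge0$ are chosen below, and $\mu_0=0$. Each $\Omega_j$ is invariant under reversal.

Under $Q$, given the midpoint, the second half and the reversed first half are iid. By the Cauchy–Schwarz inequality, condition 1 has probability at least $Q(\Omega_{j-1})^2$.

Given condition 1 and the midpoint, the two halves are still iid. The increment in condition 2 is thus a difference of two iid vectors of squared norm at most $v_{j-1}$, and has second moment at most $2v_{j-1}$. By the Markov inequality, condition 2 has conditional probability at least $2^{-j-1}$.

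Finally, $[0,D^2]$ is covered by $2^j$ intervals of the length in condition 3, and we choose the most probable one. Hence $Q(\Omega_j)\ge2^{-2j-1}Q(\Omega_{j-1})^2$. As $Q(\Omega_0)\ge1/2$ and $\sum_{j\ge1}(2j+1)2^{-j}=5$, we obtain

$$Q(\Omega_J)\ge2^{-6\cdot2^J}\ge e^{-9b}.$$

By Lemma 5(b), it remains to show that the first $N\ell$ increments of a path in $\Omega_J$ are steady.

Fix such a path. Averaging over all of its blocks gives the first bound below, and splitting an interval into dyadic intervals gives the second:

$$\sum_j\mu_j\le D^2,\qquad\|g(Z_M)-g(Z_{M-s})\|^2\le\Big(2\sum_{2^j\le s}\sqrt{v_j}\Big)^2\le cR^2s/N.\tag{7}$$

Let $y=\sum_{k\le m}A^{t_m-t_k}\xi_k$ and $M=\lfloor(m-1)/\ell\rfloor$. Fix a coordinate $i$ in band $j$, and write $\gamma=1-\lambda_i$. Summation by parts gives

$$y_i-\xi_{m,i}=\sum_{k=0}^{m-1}\pi_k\,(U_{m-1,i}-U_{k,i}),$$

where $\pi_0=\gamma^{t_m-t_1}$ and $\pi_k=\gamma^{t_m-t_{k+1}}-\gamma^{t_m-t_k}$ for $k\ge1$. These weights are nonnegative and sum to one. For $k\ge1$ they satisfy

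$$\pi_k\le2\lambda_i\gamma^{m-1-k},\qquad \pi_0+\dots+\pi_k\le\gamma^{m-1-k}.$$

The total weight of the indices $k\ge1$ with $\lfloor k/\ell\rfloor=M-s$ is therefore at most

$$\min(1,2\lambda_i\ell)\,e^{-\lambda_i\ell(s-1)_+}\le11\cdot2^{-j}e^{-s/2^j}.$$

For $j=J$ this uses $s\le2^J$. Moreover, whenever $\lfloor k/\ell\rfloor=M-s$,

$$|U_{m-1,i}-U_{k,i}|\le d_i(\beta_M)+d_i(\beta_{M-s})+|g_i(Z_M)-g_i(Z_{M-s})|.$$

In particular $\|U_{m-1}-U_0\|\le cR$, which takes care of $k=0$. Apply Jensen's inequality in each coordinate, sum over coordinates, and use (7):

$$\|y-\xi_m\|^2\le cR^2+c\sum_{j=0}^J\sum_{s=0}^M2^{-j}e^{-s/2^j}\Big(a_j(\beta_M)+a_j(\beta_{M-s})+\frac{R^2s}N\Big).$$

Any $2^j$ consecutive blocks are covered by two dyadic segments belonging to $\Omega_j$. The inner sum is therefore at most

$$c\big(a_j(\beta_M)+\mu_j+2^{-j}D^2+2^jR^2/N\big).$$

Summing over $j$ gives $\|y\|\le cR$, as required. ∎

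We now drop the standing assumptions of Section 2.

**THEOREM 1** *There is an absolute constant $C$ with the following property. Let $\xi_1,\xi_2,\dots$ be iid symmetric vectors in $\mathbf R^n$, and let $A$ be a symmetric matrix with $\|A\|\le1$. Then for all $T\ge1$ and $r>0$,*

$$P(x_T^*\le Cr)\ge P(S_T^*\le r).$$

Proof:

First let $0\le A\le I$. We may take $A$ diagonal, $r=1$ and $p_T(1)>0$. The event $\max_{k\le T}\|\xi_k\|\le2$ contains the event $S_T^*\le1$, and conditionally on it the noise is still iid and symmetric. So we may work under the assumptions of Section 2. By Lemma 4, we may also assume $T\sigma^2>R^2$.

Let $L$ attain the maximum in (4). If $L\ge L_0$, then Lemma 2 gives $p_{L_0}(6R)\ge p_L(2R)^{L_0/L}$, where $L_0/L\ge1/6$. If $L<L_0$, then $p_{L_0}(6R)\ge p_L(2R)\,p_{L_0-L}(3)$, and Lemma 2 applies to the last factor. In both cases,

$$p_{L_0}(6R)\ge e^{-L_0h+33b}.\tag{8}$$

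This gain exceeds the loss in Lemma 7. However, the sequences counted in (8) need not keep the state bounded. We therefore feed them in slowly, and fill the pauses with a steady sequence.

Let $\zeta=(\zeta_1,\dots,\zeta_{L_0})$ have terms of norm at most 2 and partial sums of norm at most $6R$. Define $y_0=0$ and $y_t=Ay_{t-1}+\eta_t$ by the following rule. If $t$ is even, $\|y_{t-1}\|\le24R$ and $\zeta$ is not exhausted, then $\eta_t$ is the next term of $\zeta$. Otherwise $\eta_t=0$. Clearly $\|y_t\|\le24R+2$ for all $t$.

By (2), $\sum_{t\le T}\|y_t\|^2\le144R^2T$. So $\|y_t\|>24R$ for at most $T/4$ of the times $t\le T$. Since $\lfloor T/2\rfloor-T/4\ge L_0$, all of $\zeta$ is used by time $T$. Let $\mathcal I(\zeta)\subset\{1,\dots,T\}$ be the set of times at which its terms are used.

For each set $\mathcal I$ of $L_0$ even times, let $E_{\mathcal I}$ be the event that:

- the subsequence $\zeta=(\xi_t)_{t\in\mathcal I}$ has partial sums of norm at most $6R$, and $\mathcal I(\zeta)=\mathcal I$;
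- the other $N\ell$ terms of $\xi_1,\dots,\xi_T$ form a steady sequence.

These events are disjoint, because the rule decides whether $t\in\mathcal I$ from the terms used before time $t$. The two subsequences are independent, and their laws do not depend on $\mathcal I$. By (8) and Lemma 7,

$$\sum_{\mathcal I}P(E_{\mathcal I})=p_{L_0}(6R)\,P(\text{steady})\ge e^{-Th}=p_T(1).$$

The complement of $\mathcal I$ contains all odd times, so its gaps are 1 or 2. Hence $x_T^*\le C_0:=24R+2+C_1$ on each $E_{\mathcal I}$. This proves the theorem for $0\le A\le I$, with constant $C_0$.

For general $A$, write $x$ as the sum of the contributions from odd and from even times. These are independent. Each follows the recursion with matrix $A^2$ at its own times, and is multiplied by $A$ in between. Therefore

$$P(x_T^*\le4C_0r)\ge p_{\lceil T/2\rceil}(2r)\,p_{\lfloor T/2\rfloor}(2r)\ge p_T(r).\qquad∎$$

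**THEOREM 2** *Let $\bar X$ be a symmetric Lévy process in a separable Hilbert space. Let $H\ge0$ be self-adjoint, possibly unbounded, with an orthonormal basis of eigenvectors. Let $X$ solve $dX_t=-HX_t\,dt+d\bar X_t$, $X_0=0$, coordinatewise in this basis. Then for all $T,r>0$,*

$$P\Big(\sup_{t\le T}\|X_t\|>Cr\Big)\le P\Big(\sup_{t\le T}\|\bar X_t\|>r\Big).$$

Proof:

By projecting on finitely many eigenvectors and using monotone convergence, we may assume that the dimension is finite. Then

$$X_t=\bar X_t-\int_0^tHe^{-(t-s)H}\bar X_s\,ds.$$

Apply Theorem 1 with $\alpha=2^{-m}T$, $A=e^{-\alpha H}$ and $S_k=\bar X_{k\alpha}$. By (1),

$$\max_{k\le 2^m}\|x_k-X_{k\alpha}\|\le\|H\|\int_0^T\|\bar X_{\alpha\lfloor s/\alpha\rfloor}-\bar X_s\|\,ds.$$

The paths are right continuous with left limits. So as $m\to\infty$, the right side tends to zero and $\max_k\|x_k\|\to\sup_{t\le T}\|X_t\|$ almost surely. The result follows from Fatou's lemma. ∎

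Equivalently, $X$ leaves the ball of radius $Cr$ stochastically later than $\bar X$ leaves the ball of radius $r$.

In the setting of [1], the process $v^\alpha_t=\alpha^{-1/2}w_{\lfloor t/\alpha\rfloor}$ converges weakly to $X$ with $\bar X=\Sigma^{1/2}B$. Here $\Sigma$ is the covariance of the gradients at the minimum and $B$ is standard Brownian motion. So the nonlinear algorithm satisfies, with no symmetry assumption on the training set,

$$\limsup_{\alpha\downarrow0}P\Big(\sup_{t\le T}\|v_t^\alpha\|\ge Cr\Big)\le P\Big(\sup_{t\le T}\|\Sigma^{1/2}B_t\|\ge r\Big).$$

## 6 Counterexamples

*There is no pathwise bound.* Let $\lambda_i=2^{-i}$ for $i\le n$, and $T=2^n+1$. Take a path with $S_T=S_{T-1}=0$, and with $S_{T-s}$ equal to the unit vector $e_i$ for $2^{i-1}<s\le2^i$. It has positive probability under a suitable symmetric law. By (1), $|x_{T,i}|=u-u^2$ with $u=(1-2^{-i})^{2^{i-1}}\in[1/2,e^{-1/2}]$. Thus $\|x_T\|\ge\sqrt n/5$, while $S_T^*=1$. This reflects the known failure of maximal regularity in the supremum norm [18].

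*The symmetry of $A$ is needed.* Let $A$ permute the coordinates cyclically, and let $\xi_k=\pm e_1$. Then $\|x_n\|=\sqrt n$ surely, while $p_n(1)>0$.

*The constant cannot be 1, even for Brownian noise.* Let $X'$ be the planar O-U process with $H=\mathrm{diag}(1,2)$ and noise $B_t(1,1)/\sqrt2$, where $B$ is scalar. Then $X'_1$ has a bounded density. Append $d$ coordinates without drift, driven by independent Brownian motions of variance $at/d$. As $d\to\infty$, their squared norm tends to $at$ in probability, uniformly on $[0,1]$. Theorem 2 with $C=1$, $T=1$ and $r^2=a+2\delta$ would give

$$P\big(B_t^2\le a(1-t)+\delta\text{ for all }t\le1\big)\le P(\|X'_1\|^2\le3\delta).$$

Letting $a\to\infty$, we would get $P(B_1^2<\delta)\le c\delta$, which is false for small $\delta$.

Finally, the symmetry of the noise is needed.

**THEOREM 3** *For every $C$ there are a diagonal matrix $0\le A\le I$, iid noise with mean zero and finite support, and a horizon $T$, such that $P(S_T^*\le2)>0$ and $P(x_T^*\le2C)=0$.*

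Proof:

Fix a positive integer $m\ge4C^2$. At each step we draw a uniform site on a cycle $\mathbf Z_M$. Let $\nu_t(k)$ be the number of draws of site $k$ up to time $t$. Each coordinate of $S_t$ will be a multiple of a difference $\nu_t(k)-\nu_t(k')$, so the increments are iid with mean zero.

Put $\ell_0=1$. For $u=0,\dots,2m$, choose integers $j_u<J_u<\ell_{u+1}$ in this order, each large enough in terms of $m$ and the earlier ones. Let $T=\ell_{2m+1}$, and let $M$ be a power of two which exceeds $T+2$ and every $2^{J_u+2}$. The coordinates are:

- $\nu_t(k+1)-\nu_t(k)$ for each site $k$, with $\lambda=0$;
- for each level $u$, the numbers $(\nu_t(p\pm2^{j+1})-\nu_t(p\pm2^j))/\sqrt{2m+1}$ with $\lambda=2^{-j}$, where the two signs agree, $p$ is a multiple of $2^{J_u+2}$, and $j_u\le j\le J_u$.

Within one level, the arcs joining these pairs of sites have no edges in common. So drawing the sites $1,2,\dots,T$ in order gives $\|S_t\|^2\le2+2$ for all $t$.

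Suppose that some outcome has $x_T^*\le2C$. The first group of coordinates shows that each $\nu_t$ has total variation at most $m$. Since some site is never drawn, every site is drawn at most $m$ times.

Call a site *idle* in a time interval if its count is constant there. For a time interval, let $\Phi_1$ be the total variation of the counts along the idle sites, taken in cyclic order. Let $\Phi_2$ be the number of pairs $k,k+1$ of idle sites with different counts. Both are integers in $[0,m]$, and neither decreases when the interval shrinks. Hence there are a level $u$ and an interval $\mathcal W=[t_0,t_1]$ of length $\ell_{u+1}$, all of whose subintervals of length $\ell=\ell_u$ have the same $\Phi_1$ and $\Phi_2$ as $\mathcal W$. We call these subintervals *short*.

The function $\nu_{t_1}-\nu_{t_0}$ has total variation at most $2m$, so its support consists of at most $m$ arcs. One of them, say $(a,a')$, has at least $\ell_{u+1}/m^2>2\ell$ sites, and its end points $a,a'$ are idle in $\mathcal W$. Because $\Phi_1$ does not change, the counts are monotone along the idle sites of $[a,a']$ in every short interval.

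Some site of $(a,a')$ is idle in both the first and the last short interval, with different counts in the two. This forces $\nu(a)\ne\nu(a')$ on $\mathcal W$. By reflection, assume $y:=\nu(a)>\nu(a')$. Define the *front*

$$F_t=a+\#\{k\in[a,a']:\nu_t(k)\ge y\}.$$

In $\mathcal W$ it increases by at most one per step. It also increases at least once in every $\Lambda=(2m+1)\ell$ steps. To see this, take $k\in[a,a')$ with $\nu_t(k)\ge y>\nu_t(k+1)$. These inequalities persist while $F$ is constant. Because $\Phi_2$ does not change, one of the two sites is then drawn in every short interval, and they are drawn at most $2m$ times in all.

Let $k<k'$ in $[a,a']$ be idle in a short interval $[s,s+\ell]$. At most $\ell$ sites are not idle there, so monotonicity gives

$$\nu_s(k)-\nu_s(k')\ge0,\qquad\text{and}\qquad \nu_s(k)-\nu_s(k')\ge1\ \text{ if }\ k+\ell<F_s\le k'-\ell.\tag{9}$$

As $\ell_{u+1}$ is large, there is a time $t$ in the middle third of $\mathcal W$ at which $p=F_t$ is a multiple of $2^{J_u+2}$, and $F_{t_0}\le p-2^{J_u+1}$. For $j_u\le j\le J_u$, put $k=p-2^{j+1}$, $k'=p-2^j$ and $\Delta_s^j=\nu_s(k)-\nu_s(k')$.

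Statement (9) applies to all but at most $2m\ell$ of the times $s\in[t_0,t]$, and $|\Delta^j_s|\le m$ always. The front lies in $(k+\ell,k'-\ell]$ for at least $2^j-2\ell$ times $s<t$, all of which satisfy $t-s\le\Lambda2^{j+1}$. Therefore

$$\sum_{s<t}2^{-j}(1-2^{-j})^{t-s-1}\Delta_s^j\ \ge\ 16^{-\Lambda}\Big(1-\frac{(2m+2)\ell}{2^j}\Big)-\frac{2m^2\ell}{2^j}-m(1-2^{-j})^{t-t_0}.$$

By the choice of $j_u$ and $\ell_{u+1}$, this is at least $16^{-\Lambda}/2$. Since $\sum_j|\Delta_t^j|\le m$, formula (1) gives

$$\|x_t\|\ge\frac{\tfrac12\,16^{-\Lambda}\sqrt{J_u-j_u}-m}{\sqrt{2m+1}}.$$

By the choice of $J_u$ this exceeds $2C$, a contradiction. ∎
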